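\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\Z}{\mathscr{Z}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{On the Equivalence of Distance and Kernel Measures of Conditional Independence: A Three-Point Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional dependence can be quantified through pairwise distances or through reproducing kernels. \citet{sheng2019} proved that the generalized conditional distance covariance equals the Hilbert--Schmidt conditional independence criterion whenever the kernels are induced by the distances, or the distances by the kernels. We give a simpler proof under the same hypotheses. Each measure is a single ordinary covariance built from three independent observations. Replacing one distance by its kernel changes the sign of this covariance, because independent random variables are uncorrelated. Replacing both therefore leaves it unchanged. We also give a short proof of the companion formula for the norm of the conditional cross-covariance operator.
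\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} conditional distance covariance, Hilbert--Schmidt independence criterion, negative type, reproducing kernel Hilbert space}

\section{Introduction}
Many procedures in causal inference and variable selection must decide whether $X$ and $Y$ are independent given a third variable $Z$. To do so, they need a numerical measure of how far $P_{XY|Z}$ lies from $P_{X|Z}P_{Y|Z}$.

One family of such measures is built from distances. It begins with the distance covariance of \citet{szekely2007}, which \citet{lyons2013} carried to metric spaces and \citet{wang2015} to conditional laws. A second family is built from reproducing kernel Hilbert spaces (RKHS). It includes the Hilbert--Schmidt independence criterion (HSIC) of \citet{gretton2005} and the conditional cross-covariance operators of \citet{fukumizu2004,fukumizu2008}.

\citet[Theorem 24]{sejdinovic2013} showed that distance covariance and HSIC agree for matching semimetrics and kernels. See \citet{shen2018} for sample versions and \citet{edelmanngoeman2022} for a regression interpretation. The main theorem of \citet[Theorem 1]{sheng2019} is the conditional counterpart: the generalized conditional distance covariance (gCdCov) equals the Hilbert--Schmidt conditional independence criterion (HSCIC).

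The proofs of the population identity that we know take one of two routes. The first, used by Sejdinovic et al.\ and by Sheng and Sriperumbudur, writes each side as a double integral against a signed measure with zero marginals. It multiplies out two trinomials and discards eight of the nine products, since a function that omits an argument integrates to zero. The second uses a Hilbert space embedding and doubly centred distances \citep[Propositions 3.5 and 3.7]{lyons2013}. Passing from the doubly centred expression to the three expectations that define gCdCov then calls for a reduction of sixteen terms (\citealp[Lemma 3.1]{janson2019}; \citealp{raymaekers2024}).

Our first contribution, in Theorem~\ref{thm:main} (Section~\ref{sec:hscic}), is a proof that works directly with those three expectations. It uses no signed measure, centring or expansion of a product, and it treats both directions of the theorem at once. Second, in Theorem~\ref{thm:op} (Section~\ref{sec:op}), we adapt the argument to reprove the operator formula of \citet[Theorem 2]{sheng2019}.

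The ingredients have precedents. That terms of the form $f(x)+f(x')$ are immaterial is the insight of \citet{sejdinovic2013}. Distance covariance is well known to be expressible through ordinary covariances of distances \citep[see][]{raymaekers2024}. Closest to our starting point is \citet[equation (3.9)]{edelmann2022}, who arrange the Euclidean distance covariance along the three sides of a triangle in order to bound it by the triangle inequality. What we have not found in earlier work is the use of this arrangement to obtain the equivalence from independence, one variable at a time.

Section~\ref{sec:notation} fixes notation, and Sections~\ref{sec:dcov} and~\ref{sec:embed} recall the two measures. The proofs are in Sections~\ref{sec:hscic} and~\ref{sec:op}.

\section{Definitions and Notation}\label{sec:notation}
A \emph{semimetric} on $\X$ is a symmetric function $\rho:\X\times\X\to[0,\infty)$ that vanishes exactly on the diagonal. It has \emph{negative type} if $\sum_{i,j}\alpha_i\alpha_j\rho(x_i,x_j)\le0$ for all finite families of points and real weights with $\sum_i\alpha_i=0$. A symmetric function $k:\X\times\X\to\mathbb{R}$ is a \emph{positive definite} (pd) kernel if $\sum_{i,j}\alpha_i\alpha_jk(x_i,x_j)\ge0$ with no restriction on the weights. Its RKHS is written $\HH_k$. All kernels and semimetrics are taken to be jointly measurable.

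For a probability measure $P$ and $r>0$, we write $P\in\M^r_k(\X)$ if $\int k(x,x)^r\,dP(x)<\infty$. We write $P\in\M^r_\rho(\X)$ if $\int\rho(x,x_0)^r\,dP(x)<\infty$ for some $x_0\in\X$. The random elements $X,Y,Z$ take values in $\X,\Y,\Z$. The conditional law of $(X,Y)$ given $Z=z$ is $P_{XY|Z=z}$, with marginals $P_{X|Z=z}$ and $P_{Y|Z=z}$.

\section{Generalized Conditional Distance Covariance}\label{sec:dcov}
Fix $z\in\Z$, and let $(X_i,Y_i)$, $i=1,2,3$, be independent with law $P_{XY|Z=z}$. For symmetric functions $a$ on $\X\times\X$ and $b$ on $\Y\times\Y$, abbreviate $a_{ij}=a(X_i,X_j)$ and $b_{ij}=b(Y_i,Y_j)$. When $a_{12}$ and $b_{12}$ are square integrable, set
\begin{equation}\label{eq:Q}
Q(a,b)=\E[a_{12}b_{12}]+\E[a_{12}]\,\E[b_{12}]-2\,\E[a_{12}b_{13}].
\end{equation}
This expression is bilinear. It treats $(X,a)$ and $(Y,b)$ alike, since $\E[a_{12}b_{13}]=\E[b_{12}a_{13}]$. By definition \citep[equation (3)]{sheng2019}, gCdCov is
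\[
\V^2_{\rho_\X,\rho_\Y}(X,Y|Z=z)=Q(\rho_\X,\rho_\Y).
\]
Euclidean distances give the conditional distance covariance of \citet{wang2015}.

\section{The Kernel Measure and Its Equivalence to gCdCov}
We recall why HSCIC is also a value of $Q$, and then prove the main theorem.

\subsection{Mean elements}\label{sec:embed}
The facts in this subsection are standard \citep{smola2007}. For $P\in\M^{1/2}_k(\X)$, the functional $\varphi\mapsto\int\varphi\,dP$ is bounded on $\HH_k$, because $|\varphi(x)|\le\|\varphi\|\sqrt{k(x,x)}$. Its representer $\mu_P$ is the \emph{mean element} of $P$. The reproducing property gives $\mu_{P'}(x)=\int k(x,x')\,dP'(x')$, and hence
\begin{equation}\label{eq:inner}
\langle\mu_P,\mu_{P'}\rangle=\iint k(x,x')\,dP(x)\,dP'(x').
\end{equation}
The kernel distance is $\D_k(P,P')=\|\mu_P-\mu_{P'}\|$. HSCIC (\citealp{sheng2019}; see also \citealp{park2020}) is the squared kernel distance, for the product kernel $k_\X k_\Y$, between the conditional joint law and the product of its marginals. These are the laws of the independent pairs $(X_1,Y_1)$ and $(X_2,Y_3)$, so \eqref{eq:inner} gives the usual formula
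\[
\D^2_{k_\X k_\Y}(P_{XY|Z=z},P_{X|Z=z}P_{Y|Z=z})=Q(k_\X,k_\Y).
\]

\subsection{The equivalence theorem}\label{sec:hscic}
\begin{theorem}[{\citealp[Theorem 1]{sheng2019}}]\label{thm:main}
Let $\rho_\X,\rho_\Y$ be semimetrics, let $k_\X,k_\Y$ be pd kernels, and let $z\in\Z$. Assume one of the following conditions, together with its analogue on $\Y$.
\begin{itemize}
\item[(i)] $\rho_\X$ has negative type, $P_{X|Z=z}\in\M^2_{\rho_\X}(\X)$, and for some $\theta\in\X$,
\[
k_\X(x,x')=\rho_\X(x,\theta)+\rho_\X(x',\theta)-\rho_\X(x,x').
\]
\item[(ii)] $P_{X|Z=z}\in\M^2_{k_\X}(\X)$ and
\[
\rho_\X(x,x')=\tfrac12k_\X(x,x)+\tfrac12k_\X(x',x')-k_\X(x,x').
\]
\end{itemize}
Then
\[
\V^2_{\rho_\X,\rho_\Y}(X,Y|Z=z)=\D^2_{k_\X k_\Y}(P_{XY|Z=z},P_{X|Z=z}P_{Y|Z=z}).
\]
\end{theorem}

\begin{proof}
In both cases, with $f(x)=\frac12k_\X(x,x)$ and $g(y)=\frac12k_\Y(y,y)$,
\begin{equation}\label{eq:add}
(\rho_\X+k_\X)(x,x')=f(x)+f(x'),\qquad(\rho_\Y+k_\Y)(y,y')=g(y)+g(y').
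\end{equation}
Exchanging the labels $1$ and $2$ shows that $\E[a_{12}b_{23}]=\E[a_{12}b_{13}]$, and $b_{12},b_{13},b_{23}$ have the same mean. So \eqref{eq:Q} reads
\begin{equation}\label{eq:cov}
Q(a,b)=\Cov\bigl(a_{12},\;b_{12}-b_{13}-b_{23}\bigr).
\end{equation}
For $b=\rho_\Y+k_\Y$ the second argument is $-2g(Y_3)$, which is independent of the first. Thus $Q(a,\rho_\Y+k_\Y)=0$, and by symmetry $Q(\rho_\X+k_\X,b)=0$ for every $b$ as in \eqref{eq:Q}. Therefore
\[
Q(\rho_\X,\rho_\Y)=-Q(\rho_\X,k_\Y)=Q(k_\X,k_\Y).
\]

It remains to confirm that the moment conditions give the square integrability required in \eqref{eq:Q}. Positive definiteness with weights $(1,\pm1)$, together with \eqref{eq:add}, gives
\begin{equation}\label{eq:bound}
|k_\X(x,x')|\le f(x)+f(x'),\qquad\rho_\X(x,x')\le2f(x)+2f(x').
\end{equation}
So it suffices that $\E f(X_1)^2<\infty$. In case (ii) this is the hypothesis. In case (i), take $x_0$ with $\E\rho_\X(X_1,x_0)^2<\infty$. Negative type with weights $(1,1,-2)$ at $(x,\theta,x_0)$ gives $f(x)=\rho_\X(x,\theta)\le2\rho_\X(x,x_0)+2\rho_\X(\theta,x_0)$, as needed. The same applies on $\Y$.
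\end{proof}

\begin{remark}
Negative type and positive definiteness serve only to make the expectations finite and to interpret $Q(k_\X,k_\Y)$ as a squared norm. The identity $Q(\rho_\X,\rho_\Y)=Q(k_\X,k_\Y)$ holds for any symmetric, square integrable functions that satisfy \eqref{eq:add} for some $f$ and $g$.
\end{remark}

\section{The Conditional Cross-Covariance Operator}\label{sec:op}
Let $\ddot X=(X,Z)$, equipped with the kernel $k_\X k_\Z$. The operators $\dot\Sigma_{YX|Z=z}:\HH_{k_\X}\to\HH_{k_\Y}$ and $\Sigma_{Y\ddot X|Z}:\HH_{k_\X k_\Z}\to\HH_{k_\Y}$ are defined by
\begin{align*}
\langle\psi,\dot\Sigma_{YX|Z=z}\,\varphi\rangle&=\Cov(\varphi(X),\psi(Y)\mid Z=z),\\
\langle\psi,\Sigma_{Y\ddot X|Z}\,\varphi\rangle&=\E\bigl[\Cov(\varphi(\ddot X),\psi(Y)\mid Z)\bigr].
\end{align*}
We use the classical fact that the RKHS of a product kernel $kl$ on a product space is $\HH_k\otimes\HH_l$ \citep{aronszajn1950}. Thus $m\in\HH_{kl}$ is identified, isometrically, with the Hilbert--Schmidt operator $T$ for which $\langle\psi,T\varphi\rangle=\langle m,\varphi\psi\rangle$. Put $v_z=P_{XY|Z=z}-P_{X|Z=z}P_{Y|Z=z}$ and
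\[
h_{a,b}(z,z')=\iint a(x,x')\,b(y,y')\,dv_z(x,y)\,dv_{z'}(x',y').
\]
Two conditional laws now appear, so we replace the auxiliary point $Y_3$ by one auxiliary point from each law. This produces a four-point sum like the one in \citet[proof of Proposition 2.6]{lyons2013}. The view of $\Sigma_{Y\ddot X|Z}$ as comparing the joint law with its conditionally independent version goes back to \citet{fukumizu2004,fukumizu2008}.

\begin{theorem}[{\citealp[Theorem 2]{sheng2019}}]\label{thm:op}
Let $P_X\in\M^2_{k_\X}(\X)$, $P_Y\in\M^2_{k_\Y}(\Y)$ and $P_Z\in\M^1_{k_\Z}(\Z)$. Let $\Z_0$ be the set, of full $P_Z$-measure, on which $P_{X|Z=z}\in\M^2_{k_\X}(\X)$ and $P_{Y|Z=z}\in\M^2_{k_\Y}(\Y)$. Then, for $z,z'\in\Z_0$,
\begin{equation}\label{eq:h}
\langle\dot\Sigma_{YX|Z=z},\dot\Sigma_{YX|Z=z'}\rangle_{HS}=h_{k_\X,k_\Y}(z,z'),
\end{equation}
and
\begin{equation}\label{eq:norm}
\|\Sigma_{Y\ddot X|Z}\|^2_{HS}=\iint k_\Z(z,z')\,h_{k_\X,k_\Y}(z,z')\,dP_Z(z)\,dP_Z(z').
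\end{equation}
If the kernels are related to semimetrics $\rho_\X,\rho_\Y$ by the formula in (i) or (ii) of Theorem~\ref{thm:main}, then $h_{k_\X,k_\Y}=h_{\rho_\X,\rho_\Y}$ on $\Z_0\times\Z_0$.
\end{theorem}

\begin{proof}
Given $Z$, draw $\tilde Y$ from $P_{Y|Z}$ independently of $(X,Y)$. Let $(X',Y',\tilde Y',Z')$ be an independent copy of $(X,Y,\tilde Y,Z)$, and write
\[
\Delta b=b(Y,Y')-b(Y,\tilde Y')-b(\tilde Y,Y')+b(\tilde Y,\tilde Y').
\]
Since $v_z$ is the conditional law of $(X,Y)$ minus that of $(X,\tilde Y)$,
\begin{equation}\label{eq:delta}
h_{a,b}(z,z')=\E[a(X,X')\,\Delta b\mid Z=z,\,Z'=z'].
\end{equation}

The definition of $\Sigma_{Y\ddot X|Z}$ reads $\langle\psi,\Sigma_{Y\ddot X|Z}\,\varphi\rangle=\E[\varphi(\ddot X)\psi(Y)]-\E[\varphi(\ddot X)\psi(\tilde Y)]$. So this operator is the mean element of the law of $(\ddot X,Y)$ minus that of $(\ddot X,\tilde Y)$. Both exist, by H\"older's inequality with exponents $4,4,2$ for the factors in $\X,\Y,\Z$. Likewise, $\dot\Sigma_{YX|Z=z}$ is the difference of the mean elements of $(X,Y)$ and $(X,\tilde Y)$ given $Z=z$. Hence \eqref{eq:inner} gives \eqref{eq:h} and
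\[
\|\Sigma_{Y\ddot X|Z}\|^2_{HS}=\E[k_\Z(Z,Z')\,k_\X(X,X')\,\Delta k_\Y].
\]
Conditioning on $(Z,Z')$ and using \eqref{eq:delta} yields \eqref{eq:norm}.

Finally, \eqref{eq:add} makes $\Delta(\rho_\Y+k_\Y)$ vanish identically, so $h_{a,b}$ changes sign when $b=\rho_\Y$ is replaced by $k_\Y$. The same holds for $a$, since the definition of $h$ treats $X$ and $Y$ alike. Thus $h_{\rho_\X,\rho_\Y}=-h_{\rho_\X,k_\Y}=h_{k_\X,k_\Y}$. On $\Z_0\times\Z_0$ these integrals converge absolutely, by \eqref{eq:bound} and the Cauchy--Schwarz inequality.
\end{proof}

\section{Discussion}
The two theorems are due to Sheng and Sriperumbudur, and their proof of the first was already short. The simplification here lies in what has to be verified. The passage to a signed measure, the vanishing property of its integrals and the eight cross terms are replaced by one observation: $g(Y_3)$ is independent of $(X_1,X_2)$.

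Formula \eqref{eq:cov} also explains the form of the distance-induced kernel. For $b=\rho_\Y$, the quantity $b_{13}+b_{23}-b_{12}$ is exactly that kernel evaluated at $(Y_1,Y_2)$, with the third observation $Y_3$ as base point. The kernel is therefore already present in the definition of gCdCov.

\end{document}
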